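# Targeting a Degenerate Quadratic Parameter Can Quadruple the Plug-in Variance of the Highly Adaptive Lasso or Destroy Its Root-n Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The targeted highly adaptive lasso (T-HAL-MLE) minimizes an empirical risk under a bound on the sectional variation norm, while solving the efficient influence curve equation of one target. It was proposed in van der Laan (2019) as an estimator that, once undersmoothed, remains efficient for all other smooth parameters. We show that this can fail for a quadratic target whose efficient influence curve vanishes at the truth, and we compute the loss exactly.

We consider least squares regression in any fixed dimension, with bounded independent errors, regression function zero, and covariates that are uniform on a cube apart from a possible atom. The variation bound is any bounded selector $C_n$ with $n^{1/2}C_n\to_p\infty$. The untargeted estimator is then efficient for every linear parameter whose weight function has finite sectional variation norm. Targeting the second moment of the regression function doubles the influence curve of all these plug-in estimators. If the target gives one fixed direction the weight $\kappa$, the plug-in estimator along that direction is root-$n$ consistent if and only if $\kappa<3/2$. For $\kappa>3/2$ and a fixed bound, its error has order $n^{-1/3}$ up to logarithms and a two-point limit distribution. We also find the exact tolerance in the equation at which efficiency returns.

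**Key words:** Degenerate efficient influence curve, Gaussian width, highly adaptive lasso, Lagrange multiplier, plug-in estimator, sectional variation norm, targeted minimum loss estimation (TMLE), undersmoothing.

## 1 Introduction

We consider the estimation of many smooth features of a regression function from a single fit. The highly adaptive lasso (HAL-MLE) minimizes the empirical risk over functions of bounded sectional variation norm. It converges in $L^2$ at rate $n^{-1/3}$ up to logarithms (Bibaut and van der Laan, 2019; Fang et al., 2021). When undersmoothed, it gives efficient plug-in estimators of a large class of parameters (van der Laan et al., 2019).

The T-HAL-MLE of van der Laan (2019) adds the constraint that the efficient influence curve of a chosen target has empirical mean zero. That article concludes that the constraint preserves the rate of convergence, gives efficiency for the target, and retains the efficiency of the undersmoothed HAL-MLE for other parameters. The preservation of score equations behind the last property is also invoked for higher order TMLE (van der Laan et al., 2021). A related estimator for target functions (Rodriguez et al., 2026) is not considered here.

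Several limits of plug-in estimation are known. Bickel and Ritov (2003) show that a rate-optimal fit cannot be efficient uniformly over very large classes of functionals. Pimentel et al. (2025) point out that a TMLE step can undo score equations solved by HAL, and they study the small sample consequences. Levy et al. (2018) report bias and skewness in the TMLE of the treatment effect variance near zero. To our knowledge, the effect of such a degenerate target on the limit distribution for *other* parameters has not been determined.

In this article we determine it for a family of quadratic targets, at a regression function equal to zero. Positivity holds, all relevant functions have bounded variation norm, and the HAL-MLE is efficient. Nevertheless, targeting the second moment multiplies plug-in variances by exactly four, in every dimension. Beyond a threshold of $3/2$ on one weight in the target, the error for a single mean has the same order as the $L^2$ error of the entire fit. The T-HAL-MLE is then slower than both the HAL-MLE and its TMLE update. Both effects occur in a stratified randomized trial, and they occur although the undersmoothing criterion of van der Laan (2019) is met.

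The mechanism is as follows. In suitable units, the largest inner product with the noise that a fit of norm $x$ can have is $\sqrt x$. The HAL-MLE maximizes $\sqrt x-x^2/2$, so its inner product with the noise is twice its squared norm. The equation for the second moment requires these two quantities to be equal, which forces a rescaling by two. If the target weights one direction heavily enough, it is cheaper to close part of the gap by moving far along that direction.

Reducing least squares to a localized Gaussian width follows Chatterjee (2014). Known bounds on this width leave logarithmic factors open, so they do not give the constants above. We therefore prove that the width is regularly varying in every dimension. In dimension one this is closely related to the limit theorem for taut strings of Lifshits and Setterqvist (2015). The behavior beyond the threshold resembles the "hard case" of the trust region problem (Moré and Sorensen, 1983).

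Section 2 defines the problem and a running example. Section 3 proves the square root law. Section 4 finds the Lagrange multiplier of the T-HAL-MLE, and Section 5 derives the limit distributions. Section 6 determines the tolerance and the signal size that restore efficiency. Section 7 is a discussion.

## 2 The estimation problem and relevant quantities

### 2.1 Model, target and estimators

We observe $n$ i.i.d. copies of $O=(W,Y)\sim P_0$. Fix $d\ge1$ and $p\in[0,1)$. With probability $p$ the covariate $W$ equals $w_\circ=(-1,\ldots,-1)$, and otherwise it is uniform on $[0,1]^d$. The outcome is $Y=Q_0(W)+\xi$, where $\xi$ is bounded and independent of $W$, with mean zero and variance $\sigma^2>0$. We write $\langle f,g\rangle_n=P_nfg$ and $\|f\|_n^2=P_nf^2$. Events of vanishing probability are ignored.

Let $\phi_u(w)=I(w\ge u)$. A cadlag function on $[-1,1]^d$ with finite sectional variation norm has the form $Q=\int\phi_u\,d\nu(u)$, and $\|Q\|_v^*$ is the total variation of $\nu$. Let $\mathcal Q(C)=\{Q:\|Q\|_v^*\le C\}$. Its vectors of fitted values form a symmetric polytope. It is a Donsker class, by the convex hull theorem for VC classes.

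**Target parameter:** Fix $\kappa\ge0$ and a function $e$ with $\|e\|_v^*<\infty$ and $P_0e^2=1$. For $Q=E_P(Y\mid W)$, let
$$\Psi(P)=PQ^2+(\kappa-1)\frac{(PeQ)^2}{Pe^2}.$$
For $\kappa=1$ this is the second moment of $Q(W)$. For $\kappa=0$ and $e=1$ it is the variance.

The nuisance parameter is the distribution of $W$, which we estimate by the empirical distribution $G_n$. Its component of the canonical gradient then has empirical mean zero. The remaining component is
$$D^*(Q,G_n)=2(B_nQ)(W)\{Y-Q(W)\},$$
where
$$B_nf=f+(\kappa-1)\langle f,e_n\rangle_ne_n,\qquad e_n=e/\|e\|_n.$$
At $Q_0=0$ the canonical gradient vanishes.

**HAL-MLE and T-HAL-MLE:** Put
$$\ell(Q)=\langle Y,Q\rangle_n-\tfrac12\|Q\|_n^2,\qquad S(Q)=\langle B_nQ,Y-Q\rangle_n=\tfrac12P_nD^*(Q,G_n).$$
Maximizing $\ell$ is the same as minimizing the empirical squared error. The HAL-MLE $Q_n$ maximizes $\ell$ over $\mathcal Q(C_n)$. For a tolerance $r_n\ge0$, a T-HAL-MLE is any
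$$Q_n^*\in\arg\max\{\ell(Q):Q\in\mathcal Q(C_n),\ |P_nD^*(Q,G_n)|\le r_n\}.$$
Both $C_n$ and $r_n$ may depend on the data. Our condition on the selector is that, for a constant $C^u$,
$$0<C_n\le C^u,\qquad n^{1/2}C_n\to_p\infty.\tag{U}$$

**Other parameters:** Throughout, $h$ denotes a function with $\|h\|_v^*<\infty$. The parameter $PhQ$ has canonical gradient $h(W)Y-PhQ$. Thus the plug-in estimator $P_nhQ_n^*$ is efficient exactly when it equals $P_nhY+o_P(n^{-1/2})$.

### 2.2 An example: a stratified randomized trial

Let $O=(W,A,Y)$, with $W$ as above and $p>0$. Treatment $A=1$ is assigned with known probability $g_0(W)$, equal to $g_\circ\in(0,1)$ in the stratum $W=w_\circ$ and to $g_1\in(0,1)$ elsewhere. Let $Y=\xi$ be independent of $(W,A)$. We fit $Q(W)=E(Y\mid A=1,W)$ with the loss $A\{Y-Q(W)\}^2$. We target $E\,Q(W)^2$, for which the equation to be solved is
$$P_n(A/g_0)\,Q\,(Y-Q)=0.$$

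Given the treatment indicators, the treated subjects are an i.i.d. sample from the model of Section 2.1, with a possibly different $p$. On this sample the equation is $S(Q)=0$, with
$$e\propto I(W=w_\circ)=1-\phi_0(W),\qquad\kappa=g_1/g_\circ.$$

As another parameter we take the treatment specific mean $E\,Q(W)$. For any fit $Q\in\mathcal Q(C^u)$ with $P_nAQ^2\to_p0$, asymptotic equicontinuity gives $P_nQ=P_n(A/g_0)Q+o_P(n^{-1/2})$. The results below therefore apply to the plug-in estimator $P_nQ_n^*$, with $h=1/g_0$.

## 3 Inner products of the noise with functions of bounded variation norm

Let $Z$ be Gaussian white noise on $[0,1]^d$, and let $\mathcal G(T)=E\sup_{f\in T}Z(f)$. Let $\mathcal K_d(x,v)$ be the set of functions with knots in $[0,1]^d$ such that $\|f\|_v^*\le v$ and $\|f\|_2\le x$ in $L^2[0,1]^d$. For $d=0$ these functions are constants. Put
$$\omega_d(x,v)=\mathcal G(\mathcal K_d(x,v)),\qquad\omega(v)=\omega_d(1,v).$$
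The function $\omega_d$ is nondecreasing, homogeneous of degree one and superadditive. In particular, $\omega$ is concave.

**Lemma 1** *As $v\to\infty$,*
$$v(\log v)^{d-1}\lesssim\omega(v)^2\lesssim v(\log v)^{d-1/2},\tag{1}$$
*and $\omega(tv)/\omega(v)\to\sqrt t$ for every $t>0$.*

**Proof:** *The bounds (1).* By Blei et al. (2007), the $L^2$ metric entropy of distribution functions on $[0,1]^d$ at radius $\epsilon\le1$ is
$$O\big(\epsilon^{-1}\{\log(2/\epsilon)\}^{d-1/2}\big).$$
The Jordan decomposition extends this bound to the unit ball of $\|\cdot\|_v^*$. Dudley's entropy integral then gives the upper bound.

For the lower bound, let $j$ range over $\{1,2,\ldots\}^d$ and put $a_i=\pi(j_i-\tfrac12)$. Define
$$\gamma_j=\prod_ia_i,\qquad\psi_j(w)=\prod_i\sqrt2\sin(a_iw_i),\qquad\chi_j(u)=\prod_i\sqrt2\cos(a_iu_i).$$
Both systems are orthonormal bases, and
$$\psi_j=\gamma_j\int\phi_u\chi_j(u)\,du,\qquad\int\phi_u\psi_j\,dw=\chi_j(u)/\gamma_j.\tag{2}$$
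The space $E_M=\operatorname{span}\{\psi_j:\gamma_j\le M\}$ has dimension $N_M\asymp M(\log M)^{d-1}$. By (2) and the Cauchy–Schwarz inequality, the unit ball of $E_v$ lies in $\mathcal K_d(1,v)$. Hence $\omega(v)^2\gtrsim N_v$.

*Two tools.* Fix an integer $k\ge1$ and $\epsilon>0$. Consider the functions of $d-1$ variables with variation norm at most $kv$. Since $d-\frac32<d-1$, the preceding bounds show that they have an $\epsilon$-net of log-cardinality $o(\omega(v)^2)$, and that $\omega_{d-1}(\epsilon,kv)=o(\omega(v))$. For $d=1$ both statements are immediate.

Next, if $T=T_1\cup\cdots\cup T_N$ lies in the unit ball of $L^2$, then
$$\mathcal G(T)\le\max_i\mathcal G\big(\tfrac12(T_i-T_i)\big)+\sqrt{2\log N}.\tag{3}$$
Indeed, $\sup_{T_i}Z-\mathcal G(T_i)$ is sub-Gaussian with variance proxy one, and $\mathcal G(\frac12(T_i-T_i))=\mathcal G(T_i)$.

Write $w=(w_1,w')$. Divide the cube into the slabs $j/k\le w_1<(j+1)/k$ for $0\le j<k$, with the last slab closed.

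*Lower bound for $\omega(kv)$.* Classify $f\in\mathcal K_d(1,v)$ by the net point nearest to $f(1,\cdot)$. Half-differences within a class belong to
$$T=\{f\in\mathcal K_d(1,v):\|f(1,\cdot)\|_2\le\epsilon\}.$$
By (3), $\mathcal G(T)\ge(1-o(1))\omega(v)$.

For $f\in T$, let $f^{[j]}$ be obtained by moving each knot $(u_1,u')$ to $((j+u_1)/k,u')$. This function is zero to the left of slab $j$, a compressed copy of $f$ on that slab, and $f(1,w')$ to its right. Hence
$$\sum_jT^{[j]}\subset\mathcal K_d(1+k\epsilon,kv).$$
Restriction to slab $j$ is an orthogonal projection, so it cannot increase the width. This gives $\mathcal G(T^{[j]})\ge k^{-1/2}\mathcal G(T)$. Widths add under Minkowski sums, and therefore
$$(1+k\epsilon)\,\omega(kv)\ge(1-o(1))\sqrt k\,\omega(v).$$

*Upper bound for $\omega(kv)$.* Let $Q\in\mathcal K_d(1,kv)$. Its restriction to slab $j$, stretched to the unit cube, is $f_j(w)+g_j(w')$. Here $f_j$ comes from the knots in the slab, and $g_j$ from the knots to its left. Both depend linearly on $Q$, and
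$$\sum_j\|f_j\|_v^*\le kv,\qquad\|g_j\|_v^*\le kv,\qquad\sum_j\|f_j+g_j\|_2\le k.$$
Moreover, $Z(Q)=k^{-1/2}\sum_jZ_j(f_j+g_j)$ for white noises $Z_j$.

Classify $Q$ by recording, for every $j$:

- the net point nearest to $g_j$;
- the value $\|f_j+g_j\|_2$, rounded up to a multiple $x_j$ of $\epsilon$;
- the value $\|f_j\|_v^*$, rounded up to a multiple $v_j$ of $\epsilon v$.

The logarithm of the number of classes is $o(\omega(v)^2)$. A half-difference within a class has $g_j\in\mathcal K_{d-1}(\epsilon,kv)$ and $f_j\in\mathcal K_d(x_j+\epsilon,v_j)$. By (3) and superadditivity,
$$\begin{aligned}\omega(kv)&\le k^{-1/2}\omega_d\big(k(1+2\epsilon),k(1+\epsilon)v\big)+o(\omega(v))\\&\le\{1+2\epsilon+o(1)\}\sqrt k\,\omega(v).\end{aligned}$$

Letting $\epsilon\to0$ in the two bounds proves the limit for integer $t$. It follows for rational $t$ by taking ratios, and for all $t$ by monotonicity. □

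**Definition of the scale:** Let $\delta_n$ be the unique positive solution of
$$n^{1/2}\delta_n=\sigma(1-p)^{1/4}\,\omega(C_n/\delta_n).$$
For $v_n=C_n/\delta_n$, the product $v_n\omega(v_n)$ is a constant multiple of $n^{1/2}C_n$. Thus (U) and (1) give $v_n\to_p\infty$, $v_n=O(n^{1/3})$, and
$$n^{-1/2}=o_P(\delta_n),\qquad\delta_n=o_P(C_n),\qquad\delta_n^2/C_n=o_P(n^{-1/2}).\tag{4}$$
If $C_n$ is bounded away from zero, then
$$n^{-1/3}(\log n)^{(d-1)/3}\lesssim\delta_n\lesssim n^{-1/3}(\log n)^{(2d-1)/6}.$$

**Theorem 1** *Let $\Omega_n(x,C)=\sup\{\langle\xi,Q\rangle_n:Q\in\mathcal Q(C),\ \|Q\|_n\le x\}$. Under (U), uniformly over bounded sets of $x,y\ge0$,*
$$\Omega_n(x\delta_n,yC_n)=\delta_n^2\{\sqrt{xy}+o_P(1)\}.$$

The proof transfers Lemma 1 from white noise to the sample. It is given in the Appendix.

## 4 Lagrange multiplier of the T-HAL-MLE

In this section we assume $Q_0=0$ and (U). Decompose a fit as $Q=R+\theta e_n$ with $\langle R,e_n\rangle_n=0$. Let $z_n=\langle Y,e_n\rangle_n$, so that $n^{1/2}z_n\Rightarrow N(0,\sigma^2)$. Then
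$$S(Q)=\langle Y,R\rangle_n-\|R\|_n^2+\kappa\theta(z_n-\theta),\tag{5}$$
and the Lagrangian $\ell_\mu=\ell-\mu S$ is
$$\ell_\mu(Q)=(1-\mu)\langle Y,R\rangle_n-\tfrac{1-2\mu}2\|R\|_n^2+(1-\kappa\mu)z_n\theta-\tfrac{1-2\kappa\mu}2\theta^2.\tag{6}$$

Let $\mathcal I=\{\mu\in[0,2/5]:2\kappa\mu<1\}$. For $\mu\in\mathcal I$, the Lagrangian is strictly concave in the fitted values. Its maximizer $Q_{n,\mu}=R_\mu+\theta_\mu e_n$ over $\mathcal Q(C_n)$ therefore has unique fitted values, and these are continuous in $\mu$. Note that $Q_{n,0}=Q_n$.

Call $\mu\in\mathcal I$ *admissible* if $\mu S(Q_{n,\mu})\ge0$. Define
$$c(\mu)=\frac{1-\mu}{1-2\mu},\qquad x_\mu=\{c(\mu)/2\}^{2/3},\qquad s(\mu)=\sqrt{x_\mu}-x_\mu^2.$$
The function $s$ is strictly decreasing on $[0,2/5]$, with $s(0)=2^{-4/3}$ and $s(1/3)=0$.

**Lemma 2** *Let $h_n^\perp=h-\langle h,e_n\rangle_ne_n$. The following statements hold uniformly over admissible $\mu$ and over $\|h\|_v^*\le1$.*

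*(a) $\|Q_{n,\mu}\|_n\le2\delta_n$.*

*(b) $\|R_\mu\|_n=\delta_n\{x_\mu+o_P(1)\}$ and $\langle Y,R_\mu\rangle_n=\delta_n^2\{\sqrt{x_\mu}+o_P(1)\}$. Consequently,*
$$S(Q_{n,\mu})=\delta_n^2\{s(\mu)+o_P(1)\}-\kappa\theta_\mu^2.$$

*(c) We have*
$$(1-2\kappa\mu)\theta_\mu=(1-\kappa\mu)z_n+o_P(n^{-1/2}),$$
$$\langle h_n^\perp,Q_{n,\mu}\rangle_n=c(\mu)\langle h_n^\perp,Y\rangle_n+o_P(n^{-1/2}).$$

**Proof:** (a) Admissibility gives $\ell(Q_{n,\mu})\ge\ell_\mu(Q_{n,\mu})\ge\ell_\mu(0)=0$. By Theorem 1, every $Q\in\mathcal Q(C_n)$ with $\|Q\|_n=2\delta_n$ has
$$\ell(Q)\le\delta_n^2\{\sqrt2-2+o_P(1)\}<0.$$
By concavity along rays, $\ell$ is also negative at all members of $\mathcal Q(C_n)$ with larger norm.

(b) Put $x=\|R_\mu\|_n/\delta_n\le2$ and $a=\langle Y,R_\mu\rangle_n/\delta_n^2$. By (a) and (4), $\|R_\mu\|_v^*\le C_n\{1+o_P(1)\}$. Theorem 1 then gives $a\le\sqrt x+o_P(1)$.

Fix $\eta\in(0,1)$, and let $f$ attain $\Omega_n(x_\mu\delta_n,(1-\eta)C_n)$. By (4), the function
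$$f+(\theta_\mu-\langle f,e_n\rangle_n)e_n$$
belongs to $\mathcal Q(C_n)$. It has the same coefficient of $e_n$ as $Q_{n,\mu}$. Compare the two functions in (6), use $\langle f,e_n\rangle_nz_n=o_P(\delta_n^2)$, and let $\eta\to0$. This gives
$$(1-\mu)a-\tfrac{1-2\mu}2x^2\ge\varphi_\mu(x_\mu)-o_P(1),$$
where $\varphi_\mu(t)=(1-\mu)\sqrt t-\frac{1-2\mu}2t^2$. The function $\varphi_\mu$ is maximized at $x_\mu$, and its second derivative is at most $-1/5$. Hence
$$\tfrac1{10}(x-x_\mu)^2+(1-\mu)(\sqrt x-a)\le o_P(1).$$
Together with the upper bound on $a$, this proves the first two claims. The third follows from (5), because $z_n\theta_\mu=o_P(\delta_n^2)$.

(c) The gradient of $\ell_\mu$ at $Q_{n,\mu}$ is
$$\Gamma=(I-\mu B_n)Y-(I-2\mu B_n)Q_{n,\mu}.$$
By (a) and (b), $\langle\Gamma,Q_{n,\mu}\rangle_n=O_P(\delta_n^2)$. Optimality over $\mathcal Q(C_n)$ gives the usual lasso inequality
$$|\langle\Gamma,f\rangle_n|\le\|f\|_v^*\,\langle\Gamma,Q_{n,\mu}\rangle_n/C_n.$$
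By (4), the right side is $\|f\|_v^*\,o_P(n^{-1/2})$. Take $f=e_n$ and $f=h_n^\perp$. □

The T-HAL-MLE solves a nonconvex problem. The next theorem identifies its global solution.

**Theorem 2**

**Assumptions:** *$Q_0=0$, (U) holds, and $r_n/\delta_n^2\to_pr\in[0,\infty]$.*

**Definitions:** *If $r<2^{-1/3}$, let $\mu_r\in(0,1/3]$ solve $2s(\mu_r)=r$. Otherwise let $\mu_r=0$. Put $\mu_*=\min\{\mu_r,1/(2\kappa)\}$, with $1/0=\infty$.*

**Conclusion:** *With probability tending to one, every T-HAL-MLE has the fitted values of $Q_{n,\mu_n}$ for an admissible $\mu_n$, and $\mu_n\to_p\mu_*$. Moreover,*
$$P_nhQ_n^*=c(\mu_*)P_nhY+o_P(n^{-1/2})\qquad\text{whenever }P_0he=0.\tag{7}$$

**Proof:** Let $\mu_n$ be the smallest $\mu\in\mathcal I$ with $2S(Q_{n,\mu})\le r_n$. We first show that it exists and that $\mu_n\le\mu_*+o_P(1)$.

Suppose that $2\kappa\mu_r<1$, and fix $\mu^+\in\mathcal I$ with $\mu^+>\mu_r$. On the event $2S(Q_{n,\mu^+})>r_n$, the value $\mu^+$ is admissible. Lemma 2(b) then gives $r_n/\delta_n^2\le2s(\mu^+)+o_P(1)$. Since $2s(\mu^+)<r$, this event has vanishing probability.

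Suppose that $2\kappa\mu_r\ge1$, and take $\mu^+=(1-1/n)/(2\kappa)$. On the event $2S(Q_{n,\mu^+})>r_n$, parts (a) and (c) of Lemma 2 give
$$|z_n|/2\le2\delta_n/n+o_P(n^{-1/2}).$$
This event also has vanishing probability, because $n^{1/2}z_n$ has a nondegenerate normal limit. In both cases, therefore, $\mu_n\le\mu^+$.

By continuity, either $2S(Q_{n,\mu_n})=r_n$ or $\mu_n=0$. Thus $\mu_n$ is admissible. Lemma 2 gives $S(Q_{n,0})>0$, so $Q_{n,\mu_n}$ satisfies the constraint in either case. For any $Q\in\mathcal Q(C_n)$ that satisfies the constraint,
$$\ell(Q)=\ell_{\mu_n}(Q)+\mu_nS(Q)\le\ell_{\mu_n}(Q_{n,\mu_n})+\mu_nr_n/2=\ell(Q_{n,\mu_n}).$$
Equality requires equal fitted values, which proves the first assertion.

If $\mu_*>0$, fix $\eta\in(0,\mu_*)$. On the event $\mu_n\le\mu_*-\eta$, Lemma 2(c) gives $\theta_{\mu_n}=O_P(n^{-1/2})=o_P(\delta_n)$. Part (b) then gives
$$r_n/\delta_n^2\ge2s(\mu_r-\eta)-o_P(1).$$
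Since $2s(\mu_r-\eta)>r$, this event has vanishing probability. Hence $\mu_n\to_p\mu_*$.

Finally, Lemma 2(c) gives
$$P_nhQ_n^*=c(\mu_n)\langle h_n^\perp,Y\rangle_n+\theta_{\mu_n}\langle h,e_n\rangle_n+o_P(n^{-1/2}).\tag{8}$$
If $P_0he=0$, then $\langle h,e_n\rangle_n=O_P(n^{-1/2})$, and (7) follows. □

**Relation to the penalized formulation:** Theorem 3 of van der Laan (2019) is stated for the penalty $\lambda_n(P_nD^*)^2$, under the condition $\lambda_n|P_nD^*|=o_P(n^{-1/2})$. That article identifies such a penalized fit with the constrained estimator. In the stationarity equation of the penalized problem, $2\lambda_nP_nD^*$ plays the role of $\mu$. The condition thus asks for a multiplier of order $o_P(n^{-1/2})$, whereas the multiplier of the exact constraint tends here to $\min\{1/3,1/(2\kappa)\}$. It is this identification that fails in our setting.

## 5 Inefficiency of the T-HAL-MLE for other parameters

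We now take $r_n=o_P(\delta_n^2)$. This includes the exact constraint $r_n=0$.

It also includes the cut-off $r_n=n^{-1/2}\sigma_n/\max(10,\log n)$ recommended in van der Laan (2019). There $\sigma_n^2$ is the empirical second moment of $D^*$ at a HAL-MLE whose bound is at most $C_n$. Such a fit has $\ell\ge0$, so the proof of Lemma 2(a) gives $\sigma_n=O_P(\delta_n)$. Then $r_n=o_P(\delta_n^2)$ by (4).

**Theorem 3**

**Assumptions:** *$Q_0=0$, (U) holds, $r_n=o_P(\delta_n^2)$, and $\|h\|_v^*<\infty$.*

**Definitions:** *Let $h^\perp=h-(P_0he)e$. For $\kappa\ge3/2$, let*
$$b_\kappa=\left\{\frac{2\kappa-3}{4\kappa(\kappa-1)}\right\}^{1/2}\left\{\frac{2\kappa-1}{4(\kappa-1)}\right\}^{1/6}.$$

**Conclusion:** *The HAL-MLE is efficient: $P_nhQ_n=P_nhY+o_P(n^{-1/2})$. The T-HAL-MLE satisfies $\|Q_n^*\|_n=O_P(\delta_n)$ and the following.*

*(i) If $\kappa<3/2$, then*
$$P_nhQ_n^*=P_n\left\{2h^\perp+\frac{3-\kappa}{3-2\kappa}(P_0he)\,e\right\}Y+o_P(n^{-1/2}).$$
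*In particular, for $\kappa=1$ we have $P_nhQ_n^*=2P_nhY+o_P(n^{-1/2})$.*

*(ii) If $\kappa\ge3/2$, then*
$$P_nhQ_n^*=\delta_n\{b_\kappa\,(P_0he)\operatorname{sign}(P_neY)+o_P(1)\}.$$
*Moreover, $n^{1/2}|P_nhQ_n^*|\to_p\infty$ whenever $P_0he\ne0$, including at $\kappa=3/2$.*

**Proof:** The statement about $Q_n$ is Lemma 2(c) at $\mu=0$. The norm bound follows from Theorem 2 and Lemma 2(a). We also have
$$z_n=P_neY+o_P(n^{-1/2}),\qquad\langle h_n^\perp,Y\rangle_n=P_nh^\perp Y+o_P(n^{-1/2}).$$

If $\kappa<3/2$, then $\mu_n\to_p1/3$ and $c(\mu_n)\to_p2$. Lemma 2(c) gives
$$\theta_{\mu_n}=\frac{3-\kappa}{3-2\kappa}\,z_n+o_P(n^{-1/2}).$$
Substituting in (8) proves (i).

If $\kappa\ge3/2$, then $1-2\kappa\mu_n$ is positive and tends to zero in probability. By Lemma 2(c), $\theta_{\mu_n}$ has the sign of $z_n$, and $n^{1/2}|\theta_{\mu_n}|\to_p\infty$. Since $S(Q_n^*)=o_P(\delta_n^2)$, Lemma 2(b) gives
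$$\theta_{\mu_n}^2/\delta_n^2\to_ps\big(1/(2\kappa)\big)/\kappa=b_\kappa^2.$$
The first term of (8) is $O_P(n^{-1/2})$, so (ii) follows. □

For $\kappa>3/2$ and $P_0he\neq0$, the order $\delta_n$ is the largest that the norm bound and the Cauchy–Schwarz inequality permit.

**Example:** Fix $C_n=C>0$ in the trial of Section 2.2.

- If $g_\circ=g_1=1/2$, the T-HAL-MLE of the treatment specific mean has four times the efficient variance. A nominal 5% Wald test based on the efficient influence curve rejects the true null with limiting probability $P(|N(0,1)|>0.98)\approx0.33$.
- If $g_\circ=1/4$ and $g_1=1/2$, then $\kappa=2$. The error has order $n^{-1/3}$ up to logarithms, and the same test rejects with probability tending to one.

The untargeted HAL-MLE is efficient in both trials.

Selectors outside (U) do not restore efficiency for all parameters.

**Corollary 1** *Let $Q_0=0$, $r_n=0$ and $\kappa\ge0$. There is no selector $C_n\le C^u$ for which $P_nhQ_n^*$ is efficient for every $h$ of finite sectional variation norm.*

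**Proof:** Suppose there is one, and take such functions $h_1,\ldots,h_k$ orthonormal in $L^2(P_0)$. Their empirical Gram matrix tends to the identity, so
$$nC_n^2\ge n\|Q_n^*\|_n^2\ge\{1-o_P(1)\}\sum_{j\le k}(n^{1/2}P_nh_jQ_n^*)^2\Rightarrow\sigma^2\chi_k^2.$$
Since $k$ is arbitrary, (U) holds. Then (7) contradicts efficiency, because $c(\mu_*)>1$. □

### 5.1 Comparison with the TMLE

The universal least favorable submodel through the HAL-MLE is $\epsilon\mapsto\exp(\epsilon B_n)Q_n$. Let $Q_n^{\rm tmle}$ be the first point along $\epsilon\ge0$ at which $S=0$.

**Proposition 1** *Let $Q_0=0$ and assume (U). For every $\kappa\ge0$,*
$$P_nhQ_n^{\rm tmle}=P_n\{2h^\perp+2^\kappa(P_0he)e\}Y+o_P(n^{-1/2}).$$

**Proof:** With $t=\exp(\epsilon)$, the submodel is $tR_0+t^\kappa\theta_0e_n$, where $\theta_0=z_n+o_P(n^{-1/2})$. By (5) and Lemma 2(b),
$$S/\delta_n^2\to_p2^{-4/3}t(2-t)$$
uniformly on $1\le t\le3$. The first zero therefore tends to $t=2$. Apply Lemma 2(c) at $\mu=0$. □

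Thus this TMLE also loses efficiency, but it remains root-$n$ consistent for every $\kappa$.

### 5.2 The undersmoothing criterion

The next result verifies criterion (6) of van der Laan (2019). It covers both trials in our example.

**Proposition 2** *Make the assumptions of Theorem 3. Suppose that $\kappa<3/2$ or that $e\propto I(W=w_\circ)$. If $Q_n^*=\sum_j\beta_j\phi_{u_j}$ is a finite representation with nonzero coefficients, then*
$$\min_j|P_n\phi_{u_j}(Y-Q_n^*)|=o_P(n^{-1/2}).$$

**Proof:** Fix $\eta\in(0,1)$. Choose a step function $h$ of $w_1$, supported in $w_1>1-\eta$, with $P_0h=P_0he=0$ and $P_0h^2>0$.

If no knot has first coordinate above $1-\eta$, then $Q_n^*$ does not depend on $w_1$ in that slab, so $P_0hQ_n^*=0$. Asymptotic equicontinuity then gives $P_nhQ_n^*=o_P(n^{-1/2})$. By (7), this event has vanishing probability. Hence some knot has $u_1>1-\eta$.

By (8), uniformly in $u$,
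$$P_n\phi_u(Y-Q_n^*)=\{1-c(\mu_n)\}P_n\phi_uY+\langle\phi_u,e_n\rangle_n\{c(\mu_n)z_n-\theta_{\mu_n}\}+o_P(n^{-1/2}).$$
Take the supremum over $u_1>1-\eta$, multiply by $n^{1/2}$, and let $n\to\infty$ and then $\eta\to0$. The first term vanishes in probability by asymptotic equicontinuity. The second term is zero if $e$ is supported on the atom. If $\kappa<3/2$, it vanishes because $|\langle\phi_u,e_n\rangle_n|\le\sqrt\eta+o_P(1)$ and $\theta_{\mu_n}=O_P(n^{-1/2})$. □

## 6 Tolerance and signal size needed for efficiency

**Theorem 4** *Let $Q_0=0$, assume (U), and let $r_n/\delta_n^2\to_pr\in[0,\infty]$. For every $\kappa\ge0$, the estimator $P_nhQ_n^*$ is efficient for all $h$ of finite sectional variation norm if and only if $r\ge2^{-1/3}$.*

**Proof:** If $r<2^{-1/3}$, then $c(\mu_*)>1$ in (7). Otherwise $\mu_n\to_p0$, and Lemma 2(c) and (8) give efficiency. □

By Lemma 2, the untargeted fit has $P_nD^*(Q_n,G_n)=\{2^{-1/3}+o_P(1)\}\delta_n^2$. Thus, at $Q_0=0$, requiring any fixed proportional reduction of this value already destroys efficiency for other parameters.

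The loss also occurs away from $Q_0=0$, in a neighborhood much larger than $n^{-1/2}$.

**Theorem 5**

**Assumptions:** *$\kappa=1$, $r_n=0$, and $C_n=C>0$ is fixed. The regression function is $Q_0=t_nq$, where $\|q\|_v^*<\infty$, $P_0q^2=1$, $t_n\to0$ and $t_n/\delta_n\to\infty$.*

**Conclusion:** *For every $h$ with $\|h\|_v^*<\infty$,*
$$P_nhQ_n^*=P_nhY+2^{-4/3}\frac{\delta_n^2}{t_n}\{P_0hq+o_P(1)\}+o_P(n^{-1/2}).$$
*If $P_0hq\ne0$, then $P_nhQ_n^*-P_nhY=o_P(n^{-1/2})$ if and only if $t_n/(n^{1/2}\delta_n^2)\to\infty$. This boundary is $n^{-1/6}$ up to logarithms.*

**Proof:** For $y\in[1/4,2]$, let $\hat Q_y$ be the HAL-MLE with bound $yC$. We have
$$\ell(Q_0+f)-\ell(Q_0)=\langle\xi,f\rangle_n-\tfrac12\|f\|_n^2.$$
The set $\mathcal Q(yC)-Q_0$ lies between the balls $\mathcal Q(yC\pm t_n\|q\|_v^*)$. Theorem 1 and the argument for Lemma 2(a) therefore give $\|\hat Q_y-Q_0\|_n\le3\delta_n$ for all these $y$. They also give
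$$F_n(y)\equiv\frac{\ell(\hat Q_y)-\ell(Q_0)}{\delta_n^2}\to_p\max_{x\ge0}\left(\sqrt{xy}-\tfrac12x^2\right)=\tfrac34\,2^{-1/3}y^{2/3}.$$

Let $\lambda_y=\sup_{f\in\mathcal Q(1)}\langle f,Y-\hat Q_y\rangle_n$. Optimality gives $\langle\hat Q_y,Y-\hat Q_y\rangle_n=yC\lambda_y$. Hence $C\lambda_y/\delta_n^2$ is a supergradient of the concave function $F_n$ at $y$. The limit of $F_n$ is differentiable, so
$$C\lambda_y/\delta_n^2\to_p2^{-4/3}y^{-1/3}\qquad\text{uniformly on }[1/2,1].$$

For $\kappa=1$ and $c=c(\mu)\in[1,2]$, we have $\ell_\mu(cf)=(1-\mu)c\,\ell(f)$. Thus $c\hat Q_{1/c}$ maximizes $\ell_\mu$ over $\mathcal Q(C)$, and
$$S(c\hat Q_{1/c})=C\lambda_{1/c}-c(c-1)\|\hat Q_{1/c}\|_n^2.$$
Here $\|\hat Q_{1/c}\|_n^2=t_n^2\{1+o_P(1)\}$ uniformly. The display is therefore positive at $c=1$ and negative at $c=2$. It has a zero $c_n$, and
$$c_n-1=2^{-4/3}(\delta_n/t_n)^2\{1+o_P(1)\}.$$

As in Theorem 2, every T-HAL-MLE has the fitted values of $c_n\hat Q_{1/c_n}$. Hence $P_nhQ_n^*=c_n\{P_nhY+O_P(\delta_n^2)\}$. Finally, $P_nhY=t_n\{P_0hq+o_P(1)\}$ and $\delta_n^2=o(n^{-1/2})$. □

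## 7 Discussion

In our setting the T-HAL-MLE keeps the rate of the HAL-MLE for the regression function, and its error for the degenerate target is $O_P(\delta_n^2)=o_P(n^{-1/2})$. What it loses is efficiency for other parameters. With the exact constraint, no bounded selector of the variation norm recovers this property.

The recommended tolerance is proportional to the estimated standard deviation of the efficient influence curve, so it becomes too small when that curve degenerates. Theorem 4 shows that a floor on the tolerance, such as $n^{-1/2}/\log n$, removes the problem at $Q_0=0$.

Our results concern squared error loss, zero order splines with unrestricted knots, and the covariate distributions of Section 2. We have not treated knots restricted to the observations or higher order splines. The constants $2$ and $3/2$ come from the exponent $1/2$ in Theorem 1, so other function classes may give other constants.

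## Appendix

## A Proof of Theorem 1

We use three published results.

1. *Bracketing inequality* (van der Vaart and Wellner, 1996, Lemma 3.4.2). Suppose $P_0f^2<s^2$ and $\|f\|_\infty\le U$ on a class with bracketing integral $J=\int_0^s\{1+\log N_{[\,]}(\epsilon)\}^{1/2}d\epsilon$. Then
$$E\sup_f|n^{1/2}(P_n-P_0)f|\lesssim J+UJ^2/(s^2n^{1/2}).$$

2. *Matrix Chernoff inequality* (Tropp, 2012). Take $n$ i.i.d. vectors in $\mathbb R^N$ with identity second moment matrix and squared norm at most $K$. Their empirical second moment matrix is within $\eta\in(0,1)$ of the identity in operator norm, except with probability at most $2N\exp\{-\eta^2n/(3K)\}$.

3. *Gaussian coupling* (Zhai, 2018, Theorem 1.1). Take $n$ i.i.d. centered vectors in $\mathbb R^N$ of norm at most $\beta$. Their sum divided by $n^{1/2}$ is within quadratic Wasserstein distance $5N^{1/2}\beta(1+\log n)n^{-1/2}$ of the Gaussian vector with the same covariance.

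Fix a deterministic $a_n\to\infty$. We show that, uniformly over $a_n\le v\le n^{0.35}$,
$$n^{1/2}\Omega_n(1,v)=\sigma(1-p)^{1/4}\omega(v)\{1+o_P(1)\}.\tag{9}$$
Replacing each knot $u$ by $u\vee0$ preserves the values on $[0,1]^d$ and does not increase the variation norm. We first take $p=0$, so that all knots may be assumed to lie in $[0,1]^d$.

**Truncation:** Let $Z_n(f)=n^{1/2}\langle\xi,f\rangle_n$. Write $L_n$ for a power of $\log n$ that may change from line to line. Let $\Pi_M$ be the $L^2$ projection on $E_M$, and put $\rho_u=\phi_u-\Pi_M\phi_u$. For $2\le M\le n$, (2) gives, uniformly in $u$,
$$\|\rho_u\|_2^2\le2^d\sum_{\gamma_j>M}\gamma_j^{-2}\lesssim L_n/M,\qquad\|\rho_u\|_\infty\le1+2^d\sum_{\gamma_j\le M}\gamma_j^{-1}\lesssim L_n.$$

The function $\phi_u$ is monotone in $u$. The map $u\mapsto\Pi_M\phi_u$ is Lipschitz in supremum norm, with constant $O(N_M)$. Thus $\{\rho_u\}$, $\{\xi\rho_u\}$ and $\{\rho_u^2\}$ have bracketing numbers polynomial in $n/\epsilon$. The bracketing inequality and Dudley's bound give
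$$\sup_u\big\{|Z_n(\rho_u)|+|Z(\rho_u)|+n^{1/2}|(P_n-P_0)\rho_u^2|\big\}=O_P(M^{-1/2}L_n).$$
In particular, $\sup_u\|\rho_u\|_n=O_P(M^{-1/2}L_n)$. Integrating over the knots shows that $\rho=f-\Pi_Mf$ satisfies, uniformly in $f$,
$$\|\rho\|_2+\|\rho\|_n+|Z_n(\rho)|+|Z(\rho)|\le\|f\|_v^*\,O_P(M^{-1/2}L_n).\tag{10}$$

**Comparison of norms:** Take $M=n^{4/5}$. Since $\sum_{\gamma_j\le M}\psi_j^2\le2^dN_M$, the matrix Chernoff inequality gives $\|f\|_n/\|f\|_2\to_p1$ uniformly on $E_M\setminus\{0\}$. With (10), uniformly over $\|f\|_v^*\le n^{0.35}$,
$$\|f\|_n=\{1+o_P(1)\}\|f\|_2+o_P(1).$$
Hence each of the sets $\mathcal K_d(1,v)$ and $\{f:\|f\|_v^*\le v,\ \|f\|_n\le1\}$ lies in a $1+o_P(1)$ multiple of the other, uniformly in $v\le n^{0.35}$.

**Comparison of noises:** Take $M=n^{2/5}$. The vector $(\xi\psi_j(W):\gamma_j\le M)$ has covariance $\sigma^2I$ and norm $O(N_M^{1/2})$. Its normalized sum can be coupled to $(\sigma Z(\psi_j):\gamma_j\le M)$ with error $O_P(N_Mn^{-1/2}\log n)=o_P(1)$. Complete $Z$ with independent Gaussian coordinates. By (10), uniformly in $1\le v\le n^{0.35}$,
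$$\sup_{f\in\mathcal K_d(1,v)}|Z_n(f)-\sigma Z(f)|\le o_P(1)+v\,O_P(n^{-1/5}L_n)=o_P(\omega(v)).$$

**Concentration:** The supremum of $Z$ over $\mathcal K_d(1,v)$ has variance at most one and mean $\omega(v)\gtrsim\sqrt v$. Fix $\eta>0$ and consider the grid $v=a_n(1+\eta)^j$, $j\ge0$. By Chebyshev's inequality, the probability that the relative deviation exceeds $\eta$ anywhere on this grid is $O(1/a_n)$. Monotonicity and $\omega((1+\eta)v)\le(1+\eta)\omega(v)$ control the intermediate values. This proves (9) for $p=0$.

**The atom:** Let $n'$ be the number of observations in $[0,1]^d$, and let $\Omega'_{n'}$ be the corresponding supremum for that subsample. Functions with knots in $[0,1]^d$ vanish at $w_\circ$. For any function with $\|Q\|_n\le1$, the atom contributes at most
$$(n-n')^{-1/2}\Big|\sum_{i:W_i=w_\circ}\xi_i\Big|=O_P(1)$$
to $Z_n(Q)$. Therefore, uniformly in $v$,
$$n^{1/2}\Omega_n(1,v)=(n')^{1/2}\,\Omega'_{n'}\big(1,v\sqrt{n'/n}\big)+O_P(1).$$
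Since $n'/n\to_p1-p$, the case $p=0$ and Lemma 1 give (9).

**Conclusion:** Recall that $v_n=C_n/\delta_n$ tends to infinity in probability and is $O(n^{1/3})$. We may thus choose $a_n\to\infty$ with $v_n/a_n\to_p\infty$. For fixed $x,y>0$, homogeneity, (9), Lemma 1 and the definition of $\delta_n$ give
$$\Omega_n(x\delta_n,yC_n)=x\delta_n\,\Omega_n(1,yv_n/x)=\delta_n^2\sqrt{xy}\,\{1+o_P(1)\}.$$
The left side is monotone in each argument and vanishes when $xy=0$. Since $\sqrt{xy}$ is continuous, the convergence of $\Omega_n(x\delta_n,yC_n)/\delta_n^2$ is uniform on bounded sets. □
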